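\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\reals{{\mathbb R}}
\def\td{{\sf td}}
\def\Prod{{\cal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Complex Can a Tukey Region Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Tukey region $D_{\ge k}$ of $n$ points in $\reals^d$ is the polytope formed by the points of halfspace depth at least $k$. It has $O(n^{d-1})$ facets, and hence $O(n^{(d-1)\lfloor d/2\rfloor})$ faces. This estimate governs the running time of the purely private algorithm of Kaplan, Sharir and Stemmer for finding a point in the convex hull. It is known to be tight for $d\le 3$. For $d\ge4$ it far exceeds the size $O(n^d)$ of the entire dual arrangement.

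We prove that the estimate is tight in every fixed dimension. The extremal sets are in general position, lie on a grid of polynomial size, and exist for every depth $k=\Theta(n)$ with $k/n$ bounded away from $1/2$. In particular, the center region can have $\Theta(n^6)$ vertices in $\reals^4$ and $\Theta(n^{15})$ vertices in $\reals^6$. The same holds for the deepest nonempty region, and all the regions together can have $\Theta(n^{1+(d-1)\lfloor d/2\rfloor})$ vertices.

We also show that this complexity is inherited by the numbers that one computes from a region. On a grid of step $1/X$, for $X$ at least a suitable polynomial in $n$, the volume of a Tukey region has $\Theta(n^{(d-1)\lfloor d/2\rfloor}\log X)$ bits in the worst case. So does the Tukey median, the centroid of the deepest region. Writing down either one as an exact fraction therefore takes $n^{\Omega(d^2)}$ time, with no complexity assumption.
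\end{abstract}

\section{Introduction}

Medians and quantiles move very little when a few data points are replaced, which makes them basic tools both in robust statistics and in differential privacy. Their standard analogue in higher dimensions is due to Tukey.

\begin{definition}[Tukey~\cite{Tukey}; Donoho and Gasko~\cite{DG}]
Let $S$ be a multiset of $n$ points in $\reals^d$. The \emph{Tukey depth} $\td_S(x)$ of a point $x$ is the minimum of $|H\cap S|$ over all closed halfspaces $H$ that contain $x$. For $k\ge1$, the $k$-th \emph{Tukey region} is $D_{\ge k}=\{x\mid \td_S(x)\ge k\}$. The \emph{center region} is the one with $k=\lceil n/(d+1)\rceil$. The \emph{median region} is the last nonempty one, and its centroid is the \emph{Tukey median} of $S$.
\end{definition}

\begin{remark}
Throughout the paper $d\ge2$ is fixed, implied constants may depend on it, and $m=\lfloor d/2\rfloor$. We denote by $G$ the grid of step $1/X$ in $[0,1]^d$. A set is in \emph{general position} if no hyperplane contains $d+1$ of its points.
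\end{remark}

Kaplan, Sharir and Stemmer~\cite{KSS} find a point in the convex hull of $S\subseteq G$ privately by sampling from a density that grows exponentially with the Tukey depth. Their purely private algorithm constructs all the Tukey regions and computes their volumes, in $O(n^{1+(d-1)m})$ time. To bring this down to $O(n^d)$ they use estimated volumes and settle for approximate privacy. Their stated reason is that no bound better than $O(n^{(d-1)m})$ is available for the complexity of a region.

That bound treats the $O(n^{d-1})$ facets as unrelated hyperplanes. In fact they are all spanned by the same $n$ points, and they all cut off the same number of points. It is natural to suspect that the true exponent is linear in $d$.

\medskip
\setlength{\fboxsep}{10pt}
\noindent\fbox{\parbox{0.94\textwidth}{
{\bf The Tukey Region Complexity Problem.}
\begin{enumerate}
\item {\bf Faces:} How many faces can a Tukey region of $n$ points in $\reals^d$ have?
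\item {\bf Bits:} If the points lie on $G$, how long can the exact volume of a region, or the exact Tukey median, be?
\end{enumerate}}}
\medskip

We answer both questions up to constant factors, in every dimension.

\subsection{Previous Work}

The region $D_{\ge1}$ is the convex hull, whose maximum complexity is $\Theta(n^m)$ by the Upper Bound Theorem~\cite{McM}. In the plane every region has $O(n)$ edges. Agarwal, Sharir and Welzl~\cite{ASW} showed that the center region in $\reals^3$ can have complexity $\Omega(n^2)$, and computed it in near-quadratic time. Theirs is the closest result to ours. The bound $O(n^{d-1})$ on the number of facets appears in Liu, Mosler and Mozharovskyi~\cite{LMM} and in~\cite{KSS}. For algorithms that construct the regions in general dimension see~\cite{FLMN,LMM}. We know of no earlier example, in any dimension, of a Tukey region that is asymptotically larger than $n^d$.

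Some tasks do not require the region itself. Chan's algorithm~\cite{Chan,CHJ} finds \emph{some} point of maximum depth in $O(n\log n+n^{d-1})$ expected time. With approximate differential privacy, a point in the convex hull can now be found in time polynomial in $d$~\cite{KMMST}.

On the arithmetic side, Lawrence~\cite{Law} used a projective image of a cube to show that the volume of a rational polytope can have a number of digits exponential in the dimension. We borrow the idea of applying a projective map.

\subsection{Our Construction}

Let $\Prod(F)$ denote the Cartesian product of $m$ polygons with $F$ sides each, multiplied by a segment if $d$ is odd. This simple polytope has $O(F)$ facets and at least $F^m$ vertices. Our main result, Theorem~\ref{thm:main}, says that a Tukey region of $n$ points can be combinatorially equivalent to $\Prod(F)$ with $F=\Omega(n^{d-1})$. Thus the maximum complexity of a region is
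\[
\Theta\bigl(n^{(d-1)\lfloor d/2\rfloor}\bigr).
\]
This can happen for $\Omega(n)$ regions at once, so the construction of all the regions in~\cite{KSS} is worst-case optimal.

\medskip\noindent{\bf Many facets in a row.}
Place a short, nearly vertical column of equally spaced points at each vertex of a huge horizontal $(d-1)$-simplex. The hyperplane through the $s_i$-th point of column $i$, for $i=1,\dots,d$, cuts off $s_1+\dots+s_d$ points. Fixing this sum leaves about $n^{d-1}$ hyperplanes. To first order, the slope of such a hyperplane is linear in $s$, and so is the centroid of its $d$ defining points. We shape the simplex and tilt the columns so that both are governed by a single integer $t(s)$, which encodes $s$ in its digits. The hyperplanes then become, up to tiny errors, distinct tangents of one parabolic cylinder. For $d=2$ this is the familiar string-art parabola. In general it gives a planar section with $\Omega(n^{d-1})$ edges, whereas for a convex hull the maximum is $\Theta(n^m)$~\cite{AZ}.

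\medskip\noindent{\bf Taking a product.}
We call this configuration a \emph{roof}. We balance each column with a nearly antipodal counterweight, so that a roof contributes a fixed number of points to the relevant halfspaces of every other roof. The Tukey region of a union of roofs is then the intersection of the regions below them. One parabola in each of $m$ coordinate planes yields $\Prod(F)$.

\medskip\noindent{\bf Avoiding the faces.}
One might hope to escape the lower bound by allowing an error in the depth. Theorem~\ref{thm:slack} shows that with error $n/\rho$ the worst-case complexity is $\rho^{(d-1)m}$, up to logarithmic factors. One might also hope to compute a volume or a centroid without listing the faces. Theorem~\ref{thm:bits} shows that these numbers are themselves as long as the list of vertices. We prove that, as rational functions of the input, they have a pole for every vertex. The determinant method of Bombieri and Pila~\cite{BP} then produces a grid input on which the denominator is huge.

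\section{Preliminaries}

\subsection{Tukey regions}

Let $U_k$ be the set of affine functions on $\reals^d$ that are negative at no more than $k-1$ points of $S$. For a set $U$ of affine functions put $U^\circ=\{x\mid f(x)\ge0\text{ for all }f\in U\}$. A closed halfspace can be enlarged to an open one without gaining points of $S$, so $D_{\ge k}=U_k^\circ$.

A finite set $T\subset\reals^d$ defines an arrangement of the hyperplanes $\{f\mid f(p)=0\}$, $p\in T$, in the $(d+1)$-dimensional space of affine functions. We call it the \emph{dual arrangement} of $T$. The next lemma is the facet bound of~\cite{KSS,LMM}, in a form that also covers degenerate inputs.

\begin{lemma}\label{lem:upper}
Suppose that $T$ affinely spans $\reals^d$ and that $U$ is a union of closed faces of its dual arrangement. Then $U^\circ$ is the intersection of at most $4\binom{|T|}{d-1}$ halfspaces, each bounded by a hyperplane spanned by points of $T$.
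\end{lemma}
\begin{proof}
Each closed face is a pointed cone, so $U^\circ$ is determined by the rays of the arrangement that lie in $U$. Each ray vanishes at $d$ affinely independent points of $T$. It therefore lies in the two-dimensional space of functions that vanish at $d-1$ of them. A finitely generated cone in a two-dimensional space is generated by at most four of its generators.
\end{proof}

Apply the lemma to $U_k$, taking for $T$ the set $S$ together with the vertices of a simplex. A face of dimension $i$ is determined by $d-i$ of the resulting hyperplanes. Combining this with the Upper Bound Theorem, we see that the number of $i$-dimensional faces of $D_{\ge k}$ is
\begin{equation}\label{eq:upper}
O\bigl(n^{(d-1)\min\{m,\,d-i\}}\bigr).
\end{equation}

\subsection{Simple polytopes}

A $d$-polytope is \emph{simple} if each vertex lies on exactly $d$ facets. We recognize combinatorial types by the following standard test.

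\begin{lemma}\label{lem:test}
Let $Q$ be a simple $d$-polytope, and assign to its facets distinct members of a finite family of closed halfspaces. Suppose that, for every vertex $v$ of $Q$, the hyperplanes assigned to the $d$ facets through $v$ meet in a single point $x_v$, which is interior to all the other halfspaces of the family. Then the intersection of the family is a polytope combinatorially equivalent to $Q$, with vertices $x_v$.
\end{lemma}
\begin{proof}
The points $x_v$ are distinct simple vertices of the intersection. Each edge at $x_v$ lies on $d-1$ of its hyperplanes. These correspond to an edge $vv'$ of $Q$, so the edge ends at $x_{v'}$. The graph of a pointed polyhedron is connected, so there are no other vertices and no unbounded edges. The vertex--facet incidences are those of $Q$.
\end{proof}

We also use Brion's integration formula~\cite{Brion}; see also~\cite{Law}.

\begin{theorem}[Brion]\label{thm:brion}
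Let $D$ be a simple $d$-polytope and let $w$ be orthogonal to none of its edges. For a vertex $v$ with outgoing edge vectors $y_1,\dots,y_d$, put $\omega_v=(-1)^d|\det(y_1,\dots,y_d)|/\prod_i\ip{w}{y_i}$. Then $\int_D e^{\ip{w}{x}}\,dx=\sum_v\omega_ve^{\ip{w}{v}}$.
\end{theorem}

Scaling $w$ and comparing power series gives, for every integer $j\ge0$,
\begin{equation}\label{eq:moments}
\int_D\ip{w}{x}^j\,dx=\frac{j!}{(j+d)!}\sum_v\omega_v\ip{w}{v}^{j+d}.
\end{equation}

\section{The case of a single roof}\label{sec:roof}

\paragraph*{Parameters.}
Let $N$ be a sufficiently large integer, and put
\[
\Lambda=d(N+1)^{d+1},\qquad B=[-\Lambda^2,\Lambda^2]^d,\qquad c_K=(2N-2K-1)\Lambda\quad(0\le K\le N).
\]
Thus $\Lambda\le c_K\le\Lambda^2/4$ for $K<N$, while $c_N=-\Lambda$.

A rational number is \emph{moderate} if its numerator and denominator are at most $N^{O(1)}$ in absolute value. A vector or a linear form is moderate if its coefficients are. A fixed rational expression in moderate numbers is moderate. In particular, an invertible moderate matrix of constant size has a moderate inverse.

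Our last parameter is $R=N^{2C_0}$, where the integer constant $C_0$ is chosen after everything else. We write $O^*(y)$ for a quantity bounded by $N^{O(1)}y$, with an exponent that does not depend on $C_0$. For a vector or an affine function, the bound applies to every coefficient. By taking $C_0$ large we can make $O^*(R^{-1/4})$ smaller than any prescribed power of $1/N$.

\paragraph*{The points.}
A \emph{roof} is specified by the following moderate data:
\begin{itemize}
\item a nonzero vector $u$, its \emph{direction};
\item vectors $a_1,\dots,a_d$ that span $u^\perp$ and sum to zero;
\item spacings $\lambda_1,\dots,\lambda_d\ge1$ and tilts $\tau_1,\dots,\tau_d\in u^\perp$.
\end{itemize}
Put $\hat u=u/\|u\|^2$. The $i$-th \emph{column} consists of the $N+1$ points
\[
p_{i,\sigma}=Ra_i+(c_0-d\lambda_i\sigma)\,\hat u+d\sigma\tau_i,\qquad \sigma=0,\dots,N.
\]
The $i$-th \emph{counterweight} consists of $N+1$ copies of $-Ra_i-\sqrt R\,\hat u$. These are the nominal positions. We allow each of the $2d(N+1)$ points to be \emph{displaced}, arbitrarily and independently, by up to $R^{-2}$ in each coordinate. All our statements hold for every such displacement.

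Let $b_1,\dots,b_d$ be the linear forms with $b_i(u)=0$, $b_i(a_i)=1-1/d$, and $b_i(a_l)=-1/d$ for $l\ne i$. They are moderate and sum to zero. For $s\in\{0,\dots,N\}^d$ write $|s|=\sum_is_i$.

\begin{lemma}\label{lem:plane}
The points $p_{1,s_1},\dots,p_{d,s_d}$ span a hyperplane $\ip{u}{x}=\phi_s(x)$, where $\phi_s$ is an affine function, invariant under translation by $u$, that satisfies
\[
\phi_s(x)=c_0-\sum_i\lambda_is_i-\frac dR\sum_i\lambda_is_i\,b_i\Bigl(x-\sum_ls_l\tau_l\Bigr)+O^*(R^{-2}).
\]
\end{lemma}
\begin{proof}
Put $h_i=c_0-d\lambda_is_i$. We look for $\phi_s$ in the form $\gamma+\ell(x)/R$, with $\ell$ linear and $\ell(u)=0$. The conditions are
\[
\gamma+\ell(a_i)+\frac1R\,\ell\bigl(ds_i\tau_i+O(R^{-2})\bigr)=h_i+O^*(R^{-2}),\qquad i=1,\dots,d.
\]
The moderate system $\gamma+\ell(a_i)=h_i$ has the unique solution
\[
\gamma^0=\frac1d\sum_ih_i=c_0-\sum_i\lambda_is_i,\qquad \ell^0=\sum_ih_ib_i=-d\sum_i\lambda_is_ib_i .
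\]
Our system differs from it by $O^*(1/R)$. So it too has a unique solution, the $d$ points are affinely independent, and $\ell=\ell^0+O^*(1/R)$. Averaging the $d$ conditions and using $\sum_ia_i=0$, we get $\gamma=\gamma^0-\ell^0(\sum_is_i\tau_i)/R+O^*(R^{-2})$.
\end{proof}

We say that $x$ is \emph{above} $\phi_s$ if $\ip{u}{x}>\phi_s(x)$, and \emph{below} $\phi_s$ otherwise.

\begin{lemma}\label{lem:count}
(i) Exactly $|s|$ points of the roof are above $\phi_s$.

\smallskip\noindent
(ii) Let $0\le K\le N$, and let $x\in B$ be below $\phi_s$ whenever $|s|\le K$. Let $w$ be a unit vector with $|\ip{w}{a_i}|\le R^{-1/4}$ for all $i$. Then $H=\{y\mid\ip{w}{y-x}\ge0\}$ contains at least $K+1$ points of the roof.
\end{lemma}
\begin{proof}
(i) Put $f(y)=\ip{u}{y}-\phi_s(y)$. The constant term of $\phi_s$ is $O^*(1)$ and its linear part is $O^*(1/R)$. On the counterweights, $f=-\sqrt R+O^*(1)<0$. On column $i$ we have $f(p_{i,s_i})=0$, and hence $f(p_{i,\sigma})=d\lambda_i(s_i-\sigma)+O^*(1/R)$. So $f(p_{i,\sigma})>0$ exactly when $\sigma<s_i$.

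(ii) The component of $w$ in $u^\perp$ is $O^*(R^{-1/4})$, so $|\ip{w}{u}|\ge\|u\|/2$.

Suppose that $\ip{w}{u}<0$. Since the $a_i$ sum to zero, some $i$ has $\ip{w}{a_i}\le0$. Every point $q$ of the $i$-th counterweight satisfies $\ip{w}{q-x}\ge\sqrt R/(2\|u\|)-O^*(1)>0$. This gives $N+1\ge K+1$ points in $H$.

Suppose now that $\ip{w}{u}>0$ and that $H$ contains at most $K$ points of the columns. Let $s_i$ be the least index with $p_{i,s_i}\notin H$. It exists because $K\le N$, and we have $|s|\le K$. The simplex spanned by the points $p_{i,s_i}$ is disjoint from $H$. Project onto $u^\perp$ and scale by $1/R$. The vertices of the simplex become $a_i+O^*(1/R)$ and $x$ becomes $O^*(1/R)$, so the barycentric coordinates of the image of $x$ are $1/d+O^*(1/R)>0$. The simplex therefore contains a point $x+\beta u$. Since $x$ is below $\phi_s$, we have $\beta\ge0$. This point is thus in $H$, a contradiction.
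\end{proof}

\paragraph*{Flat and curved roofs.}
A roof is \emph{flat} if $\lambda_1=2\Lambda$, all its other spacings equal $\Lambda$, and all its tilts are zero. To define the second kind of roof, put
\[
\alpha_i=d(N+1)^i-\sum_{l=1}^d(N+1)^l,\qquad t(s)=\sum_i\alpha_is_i .
\]
Then $\sum_i\alpha_i=0$, and $|t(s)|\le\Lambda$ whenever $|s|\le N$. By uniqueness of expansions in base $N+1$, the integers $t(s)$ with a fixed value of $|s|$ are distinct.

Let $v$ be a standard basis vector orthogonal to $u$. A roof is \emph{curved along $v$} if, for every $i$, we have $\lambda_i=2\Lambda$ and $\tau_i=\alpha_iv/2$, and
\begin{equation}\label{eq:thin}
\text{all coefficients of }\ b_i-\alpha_i\ip{v}{\cdot}\ \text{ are at most }\Lambda^{-8}\text{ in absolute value.}
\end{equation}

Given $K\le N$, call an index $s$ \emph{principal} if $s=(K,0,\dots,0)$ in a flat roof, or if $|s|=K$ in a curved one. The following lemma collects what we need about the two kinds.

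\begin{lemma}\label{lem:kinds}
(i) If $s$ is principal then $\phi_s=c_K+O^*(1/R)$. If $|s|\le K$ and $s$ is not principal then $\phi_s$ is within $O^*(1/R)$ of a constant that is at least $c_K+\Lambda$.

\smallskip\noindent
(ii) A roof curved along $v$ has $\binom{K+d-1}{d-1}$ principal indices, and for each of them
\[
\phi_s=c_K+\frac{d\Lambda}{R}\,g_s,\qquad g_s(x)=t(s)^2-2t(s)\ip{v}{x}+\eta_s(x),
\]
where $\eta_s$ is an affine function whose coefficients are at most $\Lambda^{-5}$ in absolute value.
\end{lemma}
\begin{proof}
The sum $\sum_i\lambda_is_i$ equals $\Lambda(|s|+s_1)$ in a flat roof and $2\Lambda|s|$ in a curved one. Since $c_K=c_0-2\Lambda K$, part (i) follows from Lemma~\ref{lem:plane}. For (ii), the same lemma gives
\[
g_s(x)=-2\sum_is_i\,b_i\bigl(x-t(s)v/2\bigr)+O^*(1/R).
\]
Replacing each $b_i$ by $\alpha_i\ip{v}{\cdot}$ turns the main term into $t(s)^2-2t(s)\ip{v}{x}$. By~\eqref{eq:thin}, this changes each coefficient by at most $2N\Lambda^{-7}$.
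\end{proof}

\section{Combining the roofs}\label{sec:combine}

\subsection{Choosing the roofs}

Let $e_1,\dots,e_d$ be the standard basis. For $j=1,\dots,m$ take the \emph{top}, \emph{left} and \emph{right} directions
\[
u_j=e_{2j},\qquad u_{m+j}=-e_{2j-1}-e_{2j},\qquad u_{2m+j}=e_{2j-1}-e_{2j}.
\]
If $d$ is odd, take also $e_d$ and $e_1/4-e_d$. The inequalities $\ip{u_j}{x}\le1$ define a polytope $\Pi\subseteq[-2,2]^d$. In it each pair $(x_{2j-1},x_{2j})$ ranges over the triangle with vertices $(0,-1)$ and $(\pm2,1)$, and for odd $d$ we have $x_1/4-1\le x_d\le1$.

We may append any constant number of \emph{padding} directions. These are fixed nonzero rational vectors, short enough that $\ip{u_j}{x}\le1/2$ on $\Pi$. Let $u_1,\dots,u_r$ be the full list, chosen so that no two of its vectors are linearly dependent. From now on constants may depend on this list.

We use one roof in each direction. For $j\le m$, roof $j$ is curved along $e_{2j-1}$. All the other roofs are flat. We write $a_{j,i}$, $b_{j,i}$, $\phi_{j,s}$ and $g_{j,s}$ for the objects associated with roof $j$.

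\begin{lemma}\label{lem:generic}
The roofs can be chosen so that any $d$ of the vectors $a_{j,i}$ that do not all belong to the same roof are linearly independent.
\end{lemma}
\begin{proof}
Consider the linear space of all systems $(a_{j,i})$ with $a_{j,i}\in u_j^\perp$ and $\sum_ia_{j,i}=0$. We first check that the determinant of a given mixed $d$-tuple does not vanish identically on it. The tuple has at most $d-1$ vectors from each roof, so its vectors can be chosen freely in their hyperplanes. Order it so that the first and last vectors belong to different roofs $j'$ and $j$. Choose the first vector outside $u_j^\perp$, and choose each of the next $d-2$ outside the span of its predecessors. These $d-1$ vectors span a hyperplane other than $u_j^\perp$, so the last vector can be chosen outside it.

Now use the forms $b_{j,i}$ as parameters. They range over the linear space defined by $b_{j,i}(u_j)=0$ and $\sum_ib_{j,i}=0$; fix rational coordinates on this space. The forms $b_{j,i}-b_{j,d}$, $i<d$, are the basis dual to $a_{j,1},\dots,a_{j,d-1}$, so the two parametrizations are related by matrix inversion. Hence there is a nonzero polynomial $\Psi$, independent of $N$, such that every $b$ with $\Psi(b)\ne0$ comes from a system $a$ with the required independence.

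Let $b^0$ be given by $b^0_{j,i}(x)=\alpha_ix_{2j-1}$ for $j\le m$ and $b^0_{j,i}=0$ for $j>m$. Consider a grid of step $\Lambda^{-9}$, with a corner at $b^0$ and with $\deg\Psi+1$ values in each coordinate. It contains a point $b$ with $\Psi(b)\ne0$. This $b$ is moderate and satisfies~\eqref{eq:thin} for $j\le m$, and the corresponding $a$ is moderate too.
\end{proof}

Let $S$ be the union of these roofs, so that $|S|=2rd(N+1)$. For $0\le K\le N$ put
\[
k_K=(r-1)d(N+1)+K+1,\qquad
P_K=\{x\mid x\text{ is below }\phi_{j,s}\text{ for all }j\text{ and all }|s|\le K\}.
\]

\subsection{Depth analysis}

\begin{lemma}\label{lem:depth}
Exactly $k_{|s|}-1$ points of $S$ are above $\phi_{j,s}$, for every $j$ and $|s|\le N$. Moreover, $P_K\cap B\subseteq D_{\ge k_K}\subseteq P_K$ for $0\le K\le N$.
\end{lemma}
\begin{proof}
Let $j'\ne j$. By Lemma~\ref{lem:generic}, the moderate number $\ip{u_j}{a_{j',i}}$ is nonzero. The function $\ip{u_j}{y}-\phi_{j,s}(y)$ equals $R\ip{u_j}{a_{j',i}}+O^*(\sqrt R)$ on the $i$-th column of roof $j'$, and $-R\ip{u_j}{a_{j',i}}+O^*(\sqrt R)$ on its counterweight. So one of these two clusters is entirely above $\phi_{j,s}$ and the other is entirely below. With Lemma~\ref{lem:count}(i) this proves the first assertion. A point above $\phi_{j,s}$ therefore has depth less than $k_{|s|}$, which gives $D_{\ge k_K}\subseteq P_K$.

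For the other inclusion, let $x\in P_K\cap B$ and $H=\{y\mid\ip{w}{y-x}\ge0\}$, with $\|w\|=1$. Call a pair $(j,i)$ \emph{critical} if $|\ip{w}{a_{j,i}}|\le R^{-1/4}$. For a noncritical pair, $H$ contains the whole column or the whole counterweight, because $R^{3/4}$ dominates $O^*(\sqrt R)$.

If there are at most $d-1$ critical pairs then $|H\cap S|\ge(rd-d+1)(N+1)\ge k_K$. Suppose that there are at least $d$. The vectors of any $d$ critical pairs are linearly dependent, since otherwise $\|w\|=O^*(R^{-1/4})$. By Lemma~\ref{lem:generic}, the critical pairs are exactly the $d$ pairs of one roof. That roof contributes at least $K+1$ points to $H$, by Lemma~\ref{lem:count}(ii). The other roofs contribute at least $(r-1)d(N+1)$ points.
\end{proof}

\subsection{Counting the faces}

\begin{lemma}\label{lem:faces}
For $1\le K\le N-1$ we have $D_{\ge k_K}=P_K\subseteq B$, and this polytope is combinatorially equivalent to $\Prod(F+2)$, where $F=\binom{K+d-1}{d-1}$. The $d$-tuples of points that span its facets, and the $d$-tuples of facets that form its vertices, do not depend on the displacements. The region $D_{\ge k_N}$ is empty.
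\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:test} to the halfspaces that define $P_K$. Write $c=c_K$. Let $t_1<\dots<t_F$ be the values of $t(s)$ for $|s|=K$, and let $g_{j,1},\dots,g_{j,F}$ be the corresponding functions of the curved roof $j$. To the sides of the $j$-th polygon, in cyclic order, assign the principal hyperplane of the left roof, the $F$ principal hyperplanes of the top roof in increasing order of $t$, and the principal hyperplane of the right roof. For odd $d$, assign to the ends of the segment the principal hyperplanes in directions $e_d$ and $e_1/4-e_d$.

Fix a vertex of $\Prod(F+2)$ and consider its $d$ equations. Whenever they include two consecutive top hyperplanes $l,l+1$ of a roof $j$, replace the second equation by
\[
\frac{g_{j,l}(x)-g_{j,l+1}(x)}{2(t_{l+1}-t_l)}=0 .
\]
This gives an equivalent system. By Lemma~\ref{lem:kinds}, up to errors $O(\Lambda^{-5})$ in the coefficients, each new equation reads $x_{2j-1}=(t_l+t_{l+1})/2$, and each remaining equation reads $\ip{u}{x}=c$ for its direction $u$. Without the errors, the matrix of the system is one of a fixed finite list of invertible matrices. Its solution $x^0$ lies in $c\Pi$, and for each $j\le m$ the pair $(x^0_{2j-1},x^0_{2j})$ is one of
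\[
(0,-c),\qquad(-2c,c),\qquad\bigl((t_l+t_{l+1})/2,\;c\bigr),\qquad(2c,c).
\]
Since $\|x^0\|_\infty\le\Lambda^2/2$, the actual system has a unique solution $x=x^0+O(\Lambda^{-3})$, and $x\in B$.

We verify that $x$ satisfies all the other inequalities strictly. There are three cases.
\begin{itemize}
\item If a roof, with direction $u$, contributes none of the $d$ hyperplanes, then the list above and $|t_l|\le\Lambda\le c$ show that $\ip{u}{x^0}\le c/2$. All its inequalities have slack at least $\Lambda/2-1$ at $x$.
\item Every nonprincipal inequality has slack at least $\Lambda-1$ at $x$, by Lemma~\ref{lem:kinds}(i).
\item Suppose that top hyperplane $l$ of roof $j$ is among the $d$ hyperplanes and top hyperplane $l'$ is not. Put $\xi=x^0_{2j-1}$. Then $t_l$ is strictly closer to $\xi$ than $t_{l'}$ is, and $2\xi$ is an integer. So $(t_{l'}-\xi)^2-(t_l-\xi)^2$ is a positive integer. It differs from $g_{j,l'}(x)-g_{j,l}(x)$ by $O(\Lambda^{-2})$. Hence $g_{j,l'}(x)>g_{j,l}(x)$, and inequality $l'$ is strict.
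\end{itemize}
Thus $P_K$ has the asserted type and is contained in $B$, and Lemma~\ref{lem:depth} gives $D_{\ge k_K}=P_K$.

Finally, $D_{\ge k_N}\subseteq P_N\subseteq P_{N-1}\subseteq B$. A point $x$ of $P_N$ would therefore satisfy $\ip{u_j}{x}\le-\Lambda+O^*(1/R)<0$ for all $j$. This is impossible, because $2u_1+u_{m+1}+u_{2m+1}=0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $d\ge2$ and $\theta>0$ there is a constant $C$ such that the following hold whenever $n\ge C$ and $X\ge n^C$.

\smallskip\noindent
(i) For every $k$ with $C\le k\le(\frac12-\theta)n$ there are $n$ points of $G$, in general position, whose region $D_{\ge k}$ is combinatorially equivalent to $\Prod(F)$ for some $F\ge k^{d-1}/C$.

\smallskip\noindent
(ii) There is a set of at most $n$ points of $G$, in general position, for which each of the $\lceil n/C\rceil$ deepest nonempty regions is combinatorially equivalent to $\Prod(F)$ for some $F\ge n^{d-1}/C$.

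\smallskip\noindent
Consequently, for $\theta n\le k\le(\frac12-\theta)n$ and $0\le i<d$, the maximum number of $i$-dimensional faces of $D_{\ge k}$ is
\[
\Theta\bigl(n^{(d-1)\min\{\lfloor d/2\rfloor,\,d-i\}}\bigr).
\]
Over sets of at most $n$ points, the same holds for the center region and for the median region, and the maximum total complexity of all the regions is $\Theta(n^{1+(d-1)\lfloor d/2\rfloor})$.
\end{theorem}
\begin{proof}
For (ii), use no padding directions, and take the largest $N$ with $2rd(N+1)\le n$. Apply Lemma~\ref{lem:faces} for $N/2\le K\le N-1$.

For (i), use enough padding directions to make $r\ge1/(2\theta)$. For large $N$, the ranges $\{k_K\mid N/2\le K\le N-1\}$ of consecutive values of $N$ overlap. Hence $k=k_K$ for some such $N$ and $K$, with $N=\Theta(k)$. We have $|S|\le\frac{2r}{r-1}k\le n$. Add $n-|S|$ arbitrary points of $[-1,1]^d$. This cube lies in $P_K$, so the new points are below every $\phi_{j,s}$ with $|s|\le K$, and $D_{\ge k}\subseteq P_K$ still holds. Adding points cannot decrease depth, so $D_{\ge k}=P_K$.

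In both cases, scale and translate the configuration into $[1/4,3/4]^d$. Each point may then be placed anywhere in its own cube of side $n^{-O(1)}$. For $X\ge n^C$, such a cube contains a subgrid of $G$ with more than $n^d$ values per coordinate, which cannot be covered by $n^d$ hyperplanes. We can therefore choose the points one at a time from $G$, keeping them in general position.

The polytope $\Prod(F)$ has at least $F^{\min\{m,d-i\}}$ faces of dimension $i$. The matching upper bounds are given by~\eqref{eq:upper}.
\end{proof}

\subsection{Allowing an error in the depth}

Private algorithms only control depth up to an additive error, and so one may ask for any polytope that lies between two Tukey regions; compare~\cite{GS}. The exponent does not change.

\begin{theorem}\label{thm:slack}
Let $\kappa\ge0$ be an integer such that $\rho=n/(\kappa+1)$ exceeds a sufficiently large constant. For every multiset of at most $n$ points and every $k$, there is a polytope $P$ with $D_{\ge k+\kappa}\subseteq P\subseteq D_{\ge k}$ that has $O((\rho\log\rho)^{(d-1)m})$ faces. For some such multiset and some $k$, every such polytope has $\Omega(\rho^{(d-1)m})$ vertices.
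\end{theorem}
\begin{proof}
For the lower bound, take the set of Theorem~\ref{thm:main}(ii) with at most $\lfloor\rho\rfloor$ points, and repeat each point $\kappa+1$ times. Each of its regions now occurs at $\kappa+1$ consecutive depths, so for a suitable $k$ the polytope $P$ must be the median region.

For the upper bound, consider the ranges $\{p\mid f(p)\ge0>f'(p)\}$, for affine $f$ and $f'$. They have bounded VC dimension. By the $\varepsilon$-net theorem~\cite{HW}, some set $T$ of $O(\rho\log\rho)$ points meets every range that contains at least $\kappa+1$ points of $S$. Add the vertices of a simplex to $T$. Let $U$ be the union of the closures of those relatively open faces of the dual arrangement of $T$ that meet $U_k$. If $f'$ lies in the closure of the face of $f\in U_k$, then the range of $(f,f')$ misses $T$, and so $f'\in U_{k+\kappa}$. Thus $U_k\subseteq U\subseteq U_{k+\kappa}$. Take $P=U^\circ$, and apply Lemma~\ref{lem:upper} and the Upper Bound Theorem.
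\end{proof}

\section{The length of the volume and of the median}\label{sec:bits}

A polytope with many vertices may still have a volume that is a short fraction, so Theorem~\ref{thm:main} alone says nothing about computing volumes. This section is devoted to the following theorem. The \emph{length} of a rational number is the number of bits in its reduced numerator and denominator, and the length of a point is the total length of its coordinates.

\begin{theorem}\label{thm:bits}
For every $d\ge2$ there is a constant $C$ such that the following holds for $n\ge C$ and $X\ge n^C$. Among the sets of at most $n$ points of $G$ whose median region is full-dimensional, the maximum length of the volume of that region and the maximum length of the Tukey median are both
\[
\Theta\bigl(n^{(d-1)\lfloor d/2\rfloor}\log X\bigr).
\]
The upper bound holds for the volume and the centroid of every full-dimensional Tukey region.
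\end{theorem}

\subsection{Degrees of the volume and the median}

Take the nominal configuration used for Theorem~\ref{thm:main}(ii), mapped into $[1/4,3/4]^d$ by a moderate scaling and translation. We may assume that it has exactly $n$ points, and we regard it as a vector $S^0\in\reals^{nd}$. Since $R$ is now a fixed even power of $N$, the coordinates of $S^0$ are rationals with numerators and denominators $n^{O(1)}$.

By Lemma~\ref{lem:faces}, there is an open cube $\cal B$ of side $n^{-O(1)}$, centered at $S^0$, on which the median region $D(S)$ has a fixed combinatorial description. It is a simple polytope with $M=\Theta(n^{(d-1)m})$ vertices. It contains no point of $S$, since before the scaling all these points lie outside $B$.

Give a point $p$ the homogeneous coordinates $(1,p)$. The coefficient vector of a facet is the generalized cross product of its $d$ defining points. Let $(\delta_v,\nu_v)$ be the cross product of the $d$ facets through a vertex $v$, so that $v=\nu_v/\delta_v$. Its entries are integer polynomials of degree at most $d^2$ in $O(1)$ coordinates of $S$, and $\delta_v\ne0$ on $\cal B$.

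Fix a pulling triangulation of $D(S)$. It uses only the vertices and depends only on the face lattice. A simplex $\sigma$ of the triangulation has volume
\begin{equation}\label{eq:simplex}
\pm\frac{\det\bigl((\delta_v,\nu_v)\bigr)_{v\in\sigma}}{d!\,\prod_{v\in\sigma}\delta_v},
\end{equation}
with a sign that is constant on $\cal B$, and its centroid is the average of its vertices. Put $\Delta=\prod_v\delta_v$. Summing over the simplices, we can write the volume $V$ and the coordinates $\mu_i$ of the Tukey median as
\[
V=\frac{A_0}{\Delta},\qquad \mu_i=\frac{A_i}{\Delta A_0},
\]
where $A_0,\dots,A_d$ are polynomials with rational coefficients. All these numerators and denominators have degree at most $E=2d^2M$. The next lemma limits the cancellation between them.

\begin{lemma}\label{lem:degree}
In lowest terms, the denominator of $V$ has degree at least $M$, and the denominator of some $\mu_i$ has degree at least $M/d$.
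\end{lemma}
\begin{proof}
Let $D=D(S^0)$. Choose $w$ so that the numbers $\ip{w}{v}$, over the vertices $v$ of $D$, are nonzero, distinct, and different from $\ip{w}{p}$ for every point $p$ of $S^0$. Let $\pi_z(x)=x/(1+z\ip{w}{x})$ and $S_z=\pi_z(S^0)$.

In homogeneous coordinates, $\pi_z$ is the linear map $L_z(x_0,x)=(x_0+z\ip{w}{x},\,x)$, of determinant $1$. Applying $L_z$ to the points applies its inverse transpose to their cross products, and hence applies $L_z$ to $(\delta_v,\nu_v)$. So for small $z$ the vertices of $D(S_z)$ are the points $\pi_z(v)$, and $D(S_z)=\pi_z(D)$. Taking the normalization of the points into account, we also get
\begin{equation}\label{eq:delta}
\delta_v(S_z)=\delta_v(S^0)\,\frac{1+z\ip{w}{v}}{\prod_p(1+z\ip{w}{p})},
\end{equation}
where $p$ runs, with multiplicity, over the points that define the facets through $v$.

The Jacobian of $\pi_z$ is $(1+z\ip{w}{x})^{-d-1}$. Expanding it in powers of $z$ and using~\eqref{eq:moments}, we obtain
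\[
W(z):=V(S_z)=\int_D\frac{dx}{(1+z\ip{w}{x})^{d+1}}=\frac1{d!}\sum_v\frac{\omega_v\ip{w}{v}^d}{1+z\ip{w}{v}} .
\]
The same change of variables gives
\[
\ip{w}{\mu(S_z)}=\frac1{W(z)}\int_D\frac{\ip{w}{x}\,dx}{(1+z\ip{w}{x})^{d+2}}=-\frac{W'(z)}{(d+1)W(z)} .
\]
The outer equalities hold for small $z$, and hence as identities of rational functions. Every $\omega_v$ is nonzero, so both functions have a simple pole at each of the $M$ points $z_v=-1/\ip{w}{v}$. In particular, some $\mu_i(S_z)$ has poles at no fewer than $M/d$ of these points.

Each $S_{z_v}$ is a finite point of $\reals^{nd}$. By~\eqref{eq:delta}, $\delta_v$ vanishes there, no other $\delta_{v'}$ does, and $\Delta(S_z)$ has a simple zero at $z_v$. Therefore $A_0(S_z)=W(z)\Delta(S_z)$ is nonzero at $z_v$.

Let $\Phi$ be $V$ or $\mu_i$, and suppose that $\Phi(S_z)$ has a pole at $z_v$. Then the reduced denominator of $\Phi$ has an irreducible factor that vanishes at $S_{z_v}$. This factor divides $\Delta A_0$, so by the previous paragraph it divides $\delta_v$. It thus vanishes at no other $S_{z_{v'}}$. Different poles therefore give different factors.
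\end{proof}

\subsection{From large degree to a large denominator}

A rational function of large degree can take simple values at some integers. The following application of the determinant method~\cite{BP} shows that it cannot do so at too many of them if its poles are far away.

\begin{lemma}\label{lem:det}
Let $\varphi=\varphi_1/\varphi_2$, where $\varphi_1,\varphi_2\in{\mathbb Q}[z]$ are coprime, have degree at most $E$, and $\deg\varphi_2\ge J\ge1$. Suppose that $|\varphi|\le2$ on the complex disk $|z|\le Y$, where $Y\ge(2E)^4$. Then for some integer $1\le z\le2E$ the reduced denominator of $\varphi(z)$ is at least $Y^{J/4}/(4J)$.
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_{2J}$ be the functions $z^i$ and $z^i\varphi(z)$, for $0\le i<J$. They are linearly independent on $\{1,\dots,2E\}$. Indeed, suppose that $\psi_1+\psi_2\varphi$ vanishes there, with $\deg\psi_1,\deg\psi_2<J$. Then $\psi_1\varphi_2+\psi_2\varphi_1$ has degree less than $2E$ and has $2E$ roots, so it is zero. Hence $\varphi_2$ divides $\psi_2$, which forces $\psi_2=\psi_1=0$.

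There are thus integers $z_1,\dots,z_{2J}$ in this range such that $\Gamma(y)=\det\bigl(f_i(yz_l)\bigr)_{i,l}$ is nonzero at $y=1$. If $q_l$ is the denominator of $\varphi(z_l)$, then $|\Gamma(1)|\ge1/\prod_lq_l$.

Expand the $f_i$ in power series. Only terms with $2J$ distinct exponents contribute to the determinant, so $\Gamma$ vanishes at $0$ to order at least $J(2J-1)$. On the circle $|y|=Y/(2E)$ we have $|\Gamma|\le(2J)!\,2^JY^{J(J-1)}$. By the maximum principle,
\[
|\Gamma(1)|\le\Bigl(\frac{2E}Y\Bigr)^{J(2J-1)}(2J)!\,2^JY^{J(J-1)}\le(4J)^{2J}(2E)^{2J^2}Y^{-J^2}\le(4J)^{2J}Y^{-J^2/2}.
\]
Comparing the two estimates shows that some $q_l$ is at least $Y^{J/4}/(4J)$.
\end{proof}

\paragraph*{The lower bound.}
Let $\Phi=\Phi_1/\Phi_2$, in lowest terms, be either $V$ or the coordinate $\mu_i$ given by Lemma~\ref{lem:degree}. Put $J=\lceil M/d\rceil$.

We first bound $\Phi$ near $S^0$. Each $\delta_v(S^0)$ is a nonzero rational with denominator $n^{O(1)}$. So on a complex polydisk of radius $n^{-O(1)}$ around $S^0$ all the vertices are holomorphic, with values and first derivatives $n^{O(1)}$. The same is true of $V$ and of the moments $V\mu_i$, which are sums of $n^{O(1)}$ fixed polynomials in the vertices. By~\eqref{eq:simplex}, $V(S^0)\ge n^{-O(1)}$. Since $\Phi(S^0)\in[0,1]$, it follows that $|\Phi|\le2$ on a smaller polydisk ${\cal B}'$, still of radius $n^{-O(1)}$, whose real points lie in $\cal B$.

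Next we restrict $\Phi$ to a line $y^0+zy^1$ in $\reals^{nd}$. Multiply the resultant, with respect to $z$, of $\Phi_1(y^0+zy^1)$ and $\Phi_2(y^0+zy^1)$ by their two leading coefficients. The product is a polynomial in $(y^0,y^1)$ of degree $O(E^2)$. It is not identically zero. To see this, take a rational $y^1$ at which the leading forms of $\Phi_1$ and $\Phi_2$ do not vanish, and make it a coordinate direction. By Gauss's lemma, $\Phi_1$ and $\Phi_2$ remain coprime over the field of rational functions in the other coordinates, so their resultant is nonzero.

This polynomial has a non-root in every product grid with $O(E^2)$ values per coordinate, for a suitable constant. We can thus choose $y^0\in G^n$ within $O(E^2/X)$ of $S^0$ in each coordinate, and an integer vector $y^1$ with entries $O(E^2)$, so that the two restrictions are coprime and keep their degrees. Put
\[
\varphi(z)=\Phi\bigl(y^0+zy^1/X\bigr),\qquad Y=\sqrt X .
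\]
For $X\ge n^C$ and $C$ large, we have $Y\ge(2E)^4$, and the disk $|z|\le Y$ is mapped into ${\cal B}'$. Lemma~\ref{lem:det} gives an integer $z$ for which $\varphi(z)$ has denominator at least $X^{J/8}/(4J)$. The configuration $y^0+zy^1/X$ lies on $G$ and belongs to $\cal B$, so $\varphi(z)$ is the volume of its median region, or a coordinate of its Tukey median. Its length is $\Omega(M\log X)$.

We can also make the $n$ points distinct. Before choosing $(y^0,y^1)$, multiply the polynomial above by the differences between the first coordinates of all pairs of points of $y^0+zy^1/X$, for $z=1,\dots,2E$. This only replaces $O(E^2)$ by another polynomial in $n$.

\paragraph*{The upper bound.}
Let $S\subseteq G$ have a full-dimensional region $D_{\ge k}$, with $M'$ vertices. By Lemma~\ref{lem:upper} with $T=S$, its facets lie on hyperplanes spanned by points of $S$. So the coordinates of each vertex have a common denominator $X^{O(1)}$. Let $q=X^{O(M')}$ be the product of these denominators. By~\eqref{eq:simplex}, the volume is an integer multiple of $1/(d!\,q)$, and each first moment is an integer multiple of $1/((d+1)!\,q^2)$. All these numbers lie in $[0,1]$. They and their ratios therefore have length $O(M'\log X)$, and $M'=O(n^{(d-1)m})$ by~\eqref{eq:upper}. This completes the proof of Theorem~\ref{thm:bits}. \qed

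\section{Conclusions}

Although the facets of a Tukey region are spanned by only $n$ points, they can form, up to a constant factor, as many faces as $n^{d-1}$ unrelated halfspaces. The exact volume and the exact Tukey median can be just as large. For $d\ge4$, no $O(n^d)$-time algorithm can list the vertices of a region, or write either of these quantities as a binary fraction on every grid of polynomial size. These are bounds on the size of the output. They do not apply to algorithms that only sample from a region, optimize over it, or approximate its volume numerically.

Shallow regions remain to be understood. The maximum complexity is $\Theta(n^{\lfloor d/2\rfloor})$ for $k=1$ and $\Theta(n^{(d-1)\lfloor d/2\rfloor})$ for $k$ proportional to $n$. For $1<k=o(n)$, Theorem~\ref{thm:main} gives only $\Omega(k^{(d-1)\lfloor d/2\rfloor})$, and we do not know the correct joint dependence on $n$ and $k$.

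\end{document}
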